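# One Step Suffices: A Short Convergence Proof for EM with Users as Annotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference labels supplied by the users of a language model vary in quality. Cai and Li (2025) give each user a latent attentiveness level, fit the distribution of these levels by expectation-maximization (EM), and state that the output is consistent from any initialization. In this paper we give a shorter proof. For families with a density, Jensen's inequality and martingale convergence show that a single EM step already lands near the true parameter. For the two-point family, an elementary estimate locates every nondegenerate fixed point. We drop most of the original regularity conditions and add one moment condition, which holds for every density family for which Cai and Li claim the guarantee. Some addition is unavoidable: a counterexample shows that their formal statement is false as printed.

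## 1 Introduction

A chat platform can collect preference data by showing a user two responses and asking which is better. Cai and Li (2025), cited below as [CL], take the two responses from models of different strength. A careful user then favors the stronger model, while a careless one does not. They estimate the population distribution of attentiveness by EM. Their main theorem says that the estimate is consistent as the number of users and the number of labels per user grow.

Their argument studies the stationary points of the likelihood. It uses a population likelihood, a Laplace-type limit for its gradient, a metric-entropy bound, and strong convexity. It also assumes that the number of users grows at most polynomially in the number of labels. In this paper we study the EM update directly and need none of these.

- For families with a density, we prove that every iterate after the initial point is consistent, uniformly over initializations. The proof takes no derivatives and allows arbitrary growth rates.
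- For the two-point family, we prove that all fixed points in a compact nondegenerate parameter set are consistent, with a rate. The argument in [CL] assumes that the fitted atoms are already near the true ones.
- We show that the formal hypotheses of [CL] do not imply their conclusion. Our moment condition repairs the statement, and its exponent cannot be lowered to one.

Earlier work, including the sources of our tools, is discussed in Appendix A.

## 2 User Behavioral Model

There are $m$ users. User $j$ has an unobserved attentiveness $\eta_j\in[0,1]$ and gives binary labels $z^{(j)}=(z^{(j)}_1,\dots,z^{(j)}_{n_j})$, where $1$ is a vote for the stronger model. We work in the setting of the main theorem of [CL].

**Assumption 1.** The stronger model has the same known win rate $\mu\in(1/2,1)$ for all users.

The users are independent, and each $\eta_j$ has distribution $\mathcal P_\eta$. Given $\eta_j$, the labels of user $j$ are independent Bernoulli variables with mean $g(\eta_j)$, where
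$$g(\eta)=\tfrac12+(\mu-\tfrac12)\eta .$$
The distribution $\mathcal P_\eta$ has a parameter $\theta$ with true value $\theta^*$, and $L(\theta)$ denotes the log-likelihood of all the labels.

The symbols $\mathbb P$ and $\mathbb E$ refer to the true model. We write $\mathbb E_\theta[\,\cdot\mid z^{(j)}]$ for the posterior expectation over $\eta_j$ computed under $\theta$. We put $n=\min_j n_j$, and all limits are as $m,n\to\infty$.

## 3 Attentiveness Estimation via Expectation Maximization

### 3.1 The EM Updates

Suppose that $\mathcal P_\eta$ has a density $p_\theta$, with $\theta\in\Theta$. Because $\mu$ is known, the algorithm of [CL] starts from some $\theta^{(1)}\in\Theta$ and iterates
$$\theta^{(t+1)}\in\arg\max_{\theta\in\Theta}Q(\theta\mid\theta^{(t)}),\qquad Q(\theta\mid\theta')=\sum_{j=1}^m\mathbb E_{\theta'}\big[\log p_\theta(\eta_j)\mid z^{(j)}\big].\tag{1}$$
As the algorithm presupposes, the maximum is finite and attained. The output $\hat\theta$ is the last iterate or a limit point of the iterates. An optional regularizer is covered by Remark 1.

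**Example 1 (two-point distribution).** Let $\mathcal P_\eta=q\delta_a+(1-q)\delta_b$ and $\theta=(q,a,b)$, with $0<q^*<1$ and $0\le a^*<b^*\le1$. Define $y_j$ by $g(y_j)=n_j^{-1}\sum_i z_i^{(j)}$. Let $\gamma_j$ be the posterior probability of the atom $a$ for user $j$ under the current parameter. The update is the closed form of [CL, Appendix C.1]:
$$q\leftarrow\frac1m\sum_j\gamma_j,\qquad a\leftarrow\Pi\,\frac{\sum_jn_j\gamma_jy_j}{\sum_jn_j\gamma_j},\qquad b\leftarrow\Pi\,\frac{\sum_jn_j(1-\gamma_j)y_j}{\sum_jn_j(1-\gamma_j)},\tag{2}$$
where $\Pi$ is projection onto $[0,1]$. Without $\Pi$, the fixed-point equations of (2) are the equations $\nabla L=0$.

**Example 2 (Beta distribution).** Let $\mathcal P_\eta=\mathrm{Beta}(\alpha,\beta)$, with $\theta=(\alpha,\beta)$ in a compact subset of $(0,\infty)^2$.

### 3.2 Global Convergence Guarantee

**Theorem 1 (Informal).** *Under Assumption 1 and regularity conditions that cover both examples, for any initialization and every $\epsilon>0$,*
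$$\mathbb P\big(\|\hat\theta-\theta^*\|\ge\epsilon\big)\to0 .$$

The precise statements are Theorems 2 and 3 in Appendix B.2.

For densities, the idea is that many labels reveal $\eta_j$ whichever prior the E-step uses. The M-step then behaves like maximum likelihood with the $\eta_j$ observed. The difficulty is that $\log p_\theta$ is unbounded and is averaged against a posterior built from the wrong prior. One use of Jensen's inequality bounds this average by conditional expectations under the *true* model, and those are martingales.

We keep compactness, identifiability, continuity in $\theta$ and an integrable envelope from [CL]. We add that $\sup_\theta p_\theta/p_{\theta^*}$ has a finite moment of some order above one. This holds whenever the score is bounded. It also holds for the whole class of exponential families that [CL] gives as satisfying its assumptions. Appendix B.3 shows that the conclusion can fail without it.

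For Example 1, [CL] keeps the parameter away from degenerate values, and so do we. Some such restriction is needed, because (2) always has fixed points with $a=b$.

## 4 Discussions and Conclusions

For densities, consistency needs no analysis of how the iterates converge, since one step is enough. Anywhere outside a small ball around $\theta^*$, the M-step objective is lower than at $\theta^*$ by an amount proportional to $m$. The proof uses the Bernoulli model only through the fact that infinitely many labels determine $\eta_j$, so it applies to other label models with that property. We have not considered the extension in [CL] to unknown $\mu$.

## References

- A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
- A. Barbu, T. Wu and Y. N. Wu. Learning mixtures of Bernoulli templates by two-round EM with performance guarantee. *Electron. J. Stat.* 8:3004–3030, 2014.
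- S. M. Butler and T. A. Louis. Consistency of maximum likelihood estimators in general random effects models for binary data. *Ann. Statist.* 25:351–377, 1997.
- [CL] Z. Cai and X. Li. Users as annotators: LLM preference learning from comparison mode. arXiv:2510.13830, 2025.
- S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *J. Mach. Learn. Res.* 8:203–226, 2007.
- C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.
- A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39:1–38, 1977.
- J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS, 1949.
- J. W. Miller. A detailed treatment of Doob's theorem. arXiv:1801.03122, 2018.
- A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20:595–601, 1949.
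- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
- W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23:339–362, 1995.
- C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.* 11:95–103, 1983.
- J. Xu, D. Hsu and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

## A Related Work

### A.1 Convergence of EM

Dempster et al. (1977) relate the local speed of EM to the fraction of missing information, which suggests that one step should suffice when that fraction vanishes. Wu (1983) gives conditions under which limit points are stationary, and [CL] builds on that result. Global guarantees for Gaussian mixtures appear in Xu et al. (2016), Daskalakis et al. (2017) and Balanov and Bendory (2026). Our setting is easier than theirs because each latent variable is asymptotically observed.

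Dasgupta and Schulman (2007) and Barbu et al. (2014) use the fact that the E-step classifies almost perfectly when components are well separated. Our treatment of Example 1 borrows this idea and applies it to fixed points, so it needs no special initialization.

### A.2 Consistency with Latent Variables

Butler and Louis (1997) prove consistency of maximum likelihood in random-effects models for binary data. The output of EM need not maximize the likelihood, so such results do not give Theorem 1.

Our tools are classical. The martingale treatment of posterior means is due to Doob (1949); see also Miller (2018). The finite-cover argument is due to Wald (1949). Moment conditions on density ratios similar to ours appear in Wong and Shen (1995). What we add is inequality (4), which lets these tools control the EM update. We know of no earlier proof of Theorem 1 other than the one in [CL].

## B Theoretical Discussions

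### B.1 A Law of Large Numbers for Posterior Averages

We use Lévy's upward theorem (Williams, 1991, Theorem 14.2): if $X$ is integrable and $(\mathcal F_k)$ is a filtration, then $\mathbb E[X\mid\mathcal F_k]\to\mathbb E[X\mid\mathcal F_\infty]$ almost surely and in $L^1$. Below, $\eta$ has the true attentiveness distribution, and $\mathbb Eu$ means $\mathbb Eu(\eta)$.

**Lemma 1.** *If $\mathbb E|u|<\infty$ and $\mathbb Ee^u<\infty$, then, in probability,*
$$\frac1m\sum_{j=1}^m\log\mathbb E\big[e^{u(\eta_j)}\mid z^{(j)}\big]\to\mathbb Eu .$$

*Proof.* Give one user infinitely many labels, and let $\mathcal F_k$ be generated by the first $k$. The label frequency tends to $g(\eta)$ almost surely, so $\mathcal F_\infty$ determines $\eta$. By Lévy's theorem, $Y_k=\log\mathbb E[e^{u(\eta)}\mid\mathcal F_k]\to u(\eta)$ almost surely. Jensen's inequality and $\log x\le x$ give
$$\mathbb E[u(\eta)\mid\mathcal F_k]\le Y_k\le\mathbb E[e^{u(\eta)}\mid\mathcal F_k].$$
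Both bounds converge in $L^1$, so $(Y_k)$ is uniformly integrable and $d_k=\mathbb E|Y_k-u(\eta)|\to0$. The average in the lemma is within $\sup_{k\ge n}d_k$ of $m^{-1}\sum_ju(\eta_j)$ in $L^1$. The law of large numbers finishes the proof. ∎

### B.2 Proof of Theorem 1

#### B.2.1 Families with a Density

Write
$$f_\theta=\log\frac{p_\theta}{p_{\theta^*}},\qquad F=\sup_{\theta\in\Theta}|f_\theta|,\qquad W=\sup_{\theta\in\Theta}e^{f_\theta}\ge1 .$$

**Assumption 2.** The set $\Theta\subset\mathbb R^d$ is compact and contains $\theta^*$. Moreover:

- (a) For each $\eta\in(0,1)$, $p_\theta(\eta)$ is positive and continuous in $\theta$. Only $\theta^*$ gives the true distribution.
- (b) $\mathbb EF<\infty$.
- (c) $\mathbb EW^{1+\lambda}<\infty$ for some $\lambda>0$.

Parts (a) and (b) follow from [CL, Assumption 2]. There $\Theta$ is convex and $\|\nabla_\theta\log p_\theta\|\le G$ with $\mathbb EG<\infty$, so $F\le G\operatorname{diam}\Theta$. Part (c) is the added condition. It is automatic when $G$ is bounded.

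All three parts hold for a minimal exponential family $p_\theta=h\,e^{\theta^\top T-A(\theta)}$ with $h>0$, provided that $\Theta$ lies in the interior $N$ of the natural parameter space. This includes Example 2. Part (a) follows from minimality, and (b) from $F\le C(1+\|T\|)$. For (c), cover $\Theta$ by finitely many closed cubes in $N$, and call their vertices $t_i$. A linear function on a cube is largest at a vertex, so
$$W^{1+\lambda}p_{\theta^*}\le C\sum_ih\,e^{(t_i+\lambda(t_i-\theta^*))^\top T}.$$
The right side is integrable for small $\lambda$.

Subtracting $Q(\theta^*\mid\theta')$ from the objective in (1) gives
$$\Delta(\theta\mid\theta')=\sum_{j=1}^m\mathbb E_{\theta'}\big[f_\theta(\eta_j)\mid z^{(j)}\big].$$

**Lemma 2.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is $\kappa>0$ such that, with probability tending to one,*
$$\Delta(\theta\mid\theta')\le-\kappa m\quad\text{for all }\theta,\theta'\in\Theta\text{ with }\|\theta-\theta^*\|\ge\epsilon.\tag{3}$$

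*Proof.* For a nonempty relatively open set $B\subset\Theta^2$, put
$$u_B=\sup_{(\theta,\theta')\in B}(f_{\theta'}+\lambda f_\theta),\qquad v_B=\inf_{(\theta,\theta')\in B}f_{\theta'} .$$
These functions are measurable, by continuity in the parameters. Their absolute values are at most $(1+\lambda)F$, and their exponentials are at most $W^{1+\lambda}$. So Lemma 1 applies to both.

The posterior under $\theta'$ is the true posterior reweighted by $e^{f_{\theta'}}$. Hence, for $(\theta,\theta')\in B$ and any user's labels $z$, Jensen's inequality gives
$$\lambda\,\mathbb E_{\theta'}[f_\theta\mid z]\le\log\mathbb E_{\theta'}[e^{\lambda f_\theta}\mid z]=\log\frac{\mathbb E[e^{f_{\theta'}+\lambda f_\theta}\mid z]}{\mathbb E[e^{f_{\theta'}}\mid z]}\le\log\frac{\mathbb E[e^{u_B}\mid z]}{\mathbb E[e^{v_B}\mid z]}.\tag{4}$$
Averaging over users and applying Lemma 1 twice yields
$$\sup_{(\theta,\theta')\in B}\frac\lambda m\Delta(\theta\mid\theta')\le\mathbb E(u_B-v_B)+o_{\mathbb P}(1).\tag{5}$$

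Let $B$ be a ball shrinking to a point $(\theta,\theta')$ with $\theta\ne\theta^*$. By dominated convergence,
$$\mathbb E(u_B-v_B)\to\lambda\,\mathbb Ef_\theta=-\lambda\,\mathrm{KL}(p_{\theta^*}\,\|\,p_\theta)<0 .$$
The compact set $\{(\theta,\theta')\in\Theta^2:\|\theta-\theta^*\|\ge\epsilon\}$ is therefore covered by finitely many balls with $\mathbb E(u_B-v_B)<0$. Applying (5) to each of them proves (3). ∎

Every M-step satisfies $\Delta(\theta^{(t+1)}\mid\theta^{(t)})\ge\Delta(\theta^*\mid\theta^{(t)})=0$. On the event (3), it must therefore land within $\epsilon$ of $\theta^*$. This proves the theorem.

**Theorem 2 (Formal statement for densities).** *Under Assumptions 1 and 2, for every $\epsilon>0$,*
$$\mathbb P\Big(\|\theta^{(t)}-\theta^*\|<\epsilon\ \text{ for all }t\ge2\text{ and all }\theta^{(1)}\in\Theta\Big)\to1 .$$
*In particular, $\hat\theta\to\theta^*$ in probability.*

**Remark 1.** Because of the margin $\kappa m$ in (3), the theorem still holds if the M-step maximizes $Q+\mathcal R$ for a regularizer with $\sup\mathcal R-\mathcal R(\theta^*)=o(m)$.

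#### B.2.2 The Two-Point Family

For $c>0$, let
$$\Theta_c=\{(q,a,b):\ c\le q\le1-c,\ \ 0\le a,\ \ a+c\le b\le1\}.$$
Every compact set of nondegenerate parameters lies in some $\Theta_c$. The update (2) is continuous there, so an EM limit in $\Theta_c$ is a fixed point. So is every stationary point of $L$ in $\Theta_c$.

**Theorem 3 (Formal statement for Example 1).** *Under Assumption 1, for each $c>0$, all fixed points of (2) in $\Theta_c$ lie within $O_{\mathbb P}(m^{-1/2}+n^{-1/2})$ of $\theta^*$, uniformly.*

*Proof.* Put
$$V=\frac1m\sum_jn_j(y_j-\eta_j)^2,\qquad\rho=\sqrt{V/(cn)} .$$
The binomial variance gives $\mathbb EV\le(2\mu-1)^{-2}$, so $V=O_{\mathbb P}(1)$. Let $(q,a,b)\in\Theta_c$ be a fixed point.

*The fitted atoms lie between the true ones, up to $\rho$.* The equation for $q$ gives $\sum_jn_j\gamma_j\ge cmn$. Let
$$\bar a=\frac{\sum_jn_j\gamma_j\eta_j}{\sum_jn_j\gamma_j}\in[a^*,b^*].$$
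The equation for $a$ and the Cauchy–Schwarz inequality give
$$|a-\bar a|\le\frac{\sum_jn_j\gamma_j|y_j-\eta_j|}{\sum_jn_j\gamma_j}\le\Big(\frac{mV}{\sum_jn_j\gamma_j}\Big)^{1/2}\le\rho .$$
With weights $1-\gamma_j$, the same argument gives $\bar b\in[a^*,b^*]$ with $|b-\bar b|\le\rho$.

*Hence the E-step classifies correctly.* By Bayes' rule,
$$\frac{\gamma_j}{1-\gamma_j}=\frac q{1-q}\,e^{n_j\Lambda(y_j)},\qquad\Lambda(y)=g(y)\log\frac{g(a)}{g(b)}+(1-g(y))\log\frac{1-g(a)}{1-g(b)} .$$
The function $\Lambda$ is affine and decreasing. Both $\Lambda(a)$ and $-\Lambda(b)$ are Kullback–Leibler divergences between distinct Bernoulli laws, so they are positive. By compactness of $\Theta_c$, there is $\delta=\delta(c,\mu)>0$ such that
$$\Lambda(y)\ge\delta\ \text{ for }y\le a+2\delta,\qquad\Lambda(y)\le-\delta\ \text{ for }y\ge b-2\delta .$$

Work on the event $\rho\le\delta$, whose probability tends to one. There $a^*\le a+\delta$ and $b^*\ge b-\delta$. Let $e_j=|\gamma_j-\mathbf 1\{\eta_j=a^*\}|$. If $|y_j-\eta_j|\le\delta$, the last two displays give $e_j\le e^{-\delta n_j}/c\le1/(c\delta n_j)$. Otherwise $e_j\le1\le(y_j-\eta_j)^2/\delta^2$. Therefore
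$$\frac1m\sum_jn_je_j\le U:=\frac1{c\delta}+\frac V{\delta^2}=O_{\mathbb P}(1).$$

It follows that $0\le\bar a-a^*\le\sum_jn_je_j/\sum_jn_j\gamma_j\le U/(cn)$, and likewise for $b^*-\bar b$. So
$$|a-a^*|,\ |b-b^*|\le\rho+\frac U{cn},\qquad\Big|q-\frac1m\#\{j:\eta_j=a^*\}\Big|\le\frac Un .$$
These bounds do not depend on the fixed point, and the empirical proportion is $q^*+O_{\mathbb P}(m^{-1/2})$. ∎

This completes the proof of Theorem 1.

### B.3 Why a Condition Must Be Added

This subsection is not used in the proofs above.

The formal statement in [CL, Theorem 2] assumes Assumption 1, a continuous density, and a compact convex $\Theta$. It also assumes that:

- $p_\theta$ is supported on $(0,1)$, identifiable, and $C^2$ in $\theta$;
- $\theta\mapsto\mathrm{KL}(p_{\theta^*}\|p_\theta)$ is strongly convex;
- the gradient and Hessian of $\log p_\theta$ have envelopes integrable under $p_{\theta^*}$.

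The proof of [CL, Lemma 5] asserts that the posterior mean of the score converges to the score uniformly in the true attentiveness. For fixed $n$ and $\theta$, that posterior mean is bounded. The assertion therefore fails for unbounded scores, including the Beta score. Theorem 2 shows that the conclusion survives for the Beta family. In general it does not.

**Proposition 1.** *There is a family satisfying all the conditions just listed, and also $\mathbb EW<\infty$, with the following property. When $n_j=n$ and $m=n^2$, EM started at a certain fixed $\theta^{(1)}\ne\theta^*$ never moves, with probability tending to one.*

*Proof.* Take $\mu=3/4$, $\Theta=[0,12]$, $\theta^*=11$, and
$$w(\eta)=\eta^{-6}\max\{\sin(1/\eta),0\},\qquad T=\log(1/\eta)-w,\qquad p_\theta=\eta^{13}e^{\theta T-A(\theta)},$$
where $A$ is the log-normalizer.

*The conditions hold.* The function $\eta^{13-\theta}e^{-\theta w}(1+T^2)$ is bounded on $(0,1)\times\Theta$. To see this, use $\eta^{12}w^2\le1$ for $\theta\le1$ and $w^2e^{-w}\le1$ for $\theta\ge1$. Hence $A\in C^2(\Theta)$, and $A''=\mathrm{Var}_\theta T$ is bounded above and away from zero.

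The second derivative of the divergence is $A''$, which gives strong convexity and identifiability. The two envelopes are $|T|+\max|A'|$ and $\max A''$. Finally, $p_\theta\le C\eta$. So the densities are continuous on $[0,1]$, and $\mathbb EW=\int\sup_\theta p_\theta<\infty$.

*EM stays at zero.* Let $\bar T(\theta')=m^{-1}\sum_j\mathbb E_{\theta'}[T\mid z^{(j)}]$. The M-step maximizes the strictly concave function $\theta\bar T(\theta')-A(\theta)$. It maps $0$ to $0$ whenever $\bar T(0)<A'(0)$, so it suffices to show that $\bar T(0)\to-\infty$ in probability.

A label sequence with $S$ ones has likelihood $2^{-n}\ell(\eta)$, where $\ell(\eta)=(1+\eta/2)^S(1-\eta/2)^{n-S}$. This varies by a factor of at most $3^n$ over $[0,1]$. So, for every user,
$$\mathbb E_0[\log(1/\eta)\mid z]\le\log\mathbb E_0[1/\eta\mid z]\le\log(2\cdot3^n).$$

Call a user *balanced* if $0\le n-2S\le\sqrt n$, and put $s=n^{-1/2}$. For such a user, $\ell(\eta)=(1-\eta^2/4)^S(1-\eta/2)^{n-2S}$. Thus $\ell(\eta)\le e^{-n\eta^2/8}$ on $[0,1]$, and Bernoulli's inequality gives $\ell\ge1/3$ on $[0,s]$. Writing $\gtrsim$ for inequality up to a positive constant, we get
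$$\mathbb E_0[w\mid z]\ge\frac{\frac13\int_0^s\eta^7\max\{\sin(1/\eta),0\}\,d\eta}{\int_0^\infty\eta^{13}e^{-n\eta^2/8}\,d\eta}\gtrsim\frac{s^8}{s^{14}}=n^3 .$$

The true density is a constant multiple of $\eta^2$ wherever $\sin(1/\eta)\le0$, so $\mathbb P(\eta\le s)\gtrsim s^3$. By the central limit theorem, fair coin flips are balanced with probability $\gtrsim1$. Since $\ell\ge1/3$ on $[0,s]$, each user is balanced with probability $\gtrsim n^{-3/2}$. By Chebyshev's inequality, with probability tending to one there are $\gtrsim n^{1/2}$ balanced users among the $n^2$. As $w\ge0$, on that event
$$\bar T(0)\le\log(2\cdot3^n)-c'n^{3/2}\to-\infty$$
for some constant $c'>0$. ∎

**Remark 2.** Requiring the output to be an interior stationary point does not rescue the statement. Theorem 2 applies to the subfamily $\theta\in[1,12]$ and shows that the M-step moves away from $1$. So $\bar T(1)>A'(1)$ with probability tending to one. The continuous function $L'=m(\bar T-A')$ then has a zero in $(0,1)$. That zero is an interior EM fixed point at distance more than $10$ from $\theta^*$.
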